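# Randomized Consensus with Scheduled Gains: One Repulsive Link versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized consensus with attractive and repulsive links has a known threshold for convergence in expectation when the gains are constant and the selection probabilities are symmetric. We ask how much more repulsion, relative to attraction, can be tolerated when the gains follow a deterministic schedule. The selection probabilities remain symmetric, and nodes may idle. No schedule exceeds a volume bound, the ratio of the traces of the two Laplacians. With a connected attractive graph and one repulsive link, no schedule improves on constant gains. With a 2-connected attractive graph and two or more repulsive links, periodic schedules do improve on them for suitable selection probabilities, by an unbounded factor if two of these links are disjoint. Finally, we construct a four-node subnetwork with two repulsive links. Attached to any connected network that is slower by a fixed factor and has generic weights, it brings the threshold to within a factor $1-2/\operatorname{tr}L_{\rm att}$ of the volume bound, where $L_{\rm att}$ is the attractive Laplacian. The periodic schedules also give convergence in mean square and almost surely.

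## I. Introduction

Gossip algorithms let a network reach agreement through random pairwise meetings [4]. When some links are faulty or hostile, a meeting may drive the states apart. A basic question is how much of this repulsion the network can absorb.

Shi, Proutiere, Johansson and Johansson [1] studied a model with fixed attractive and repulsive graphs and gains $\alpha_k,\beta_k$. For symmetric selection probabilities, a connected attractive graph and constant gains, they proved that convergence in expectation turns into divergence at a threshold $\beta_\star$. Related thresholds appear in [2], [3], and effective resistance gives the value for a single repulsive link [5]. For varying gains, [1] gives sufficient conditions for convergence in expectation, which we show cannot reach beyond the constant-gain threshold. Critical conditions for varying gains are known when the type of each update is drawn at random and is not tied to the link [6].

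Two other lines of work suggest opposite answers. Time variation of a potential cannot lower the principal growth rate of a diffusion [9]. On the other hand, suitably chosen vibrations or noise can stabilize a linear system of negative trace [7], [8]. Those perturbations can be designed freely. Here there are only two nonnegative scalar gains, and every expected update matrix is symmetric.

We show that both behaviors occur, and that the change takes place between one and two repulsive links. For symmetric selection probabilities, with idling allowed, the results are as follows.

- If the attractive graph is connected and there is one repulsive link, the threshold of [1] for convergence in expectation is optimal among all schedules.
- For a 2-connected attractive graph, this optimality holds for all selection probabilities only if there is one repulsive link. With two disjoint repulsive links, the possible improvement is unbounded on every such graph.
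- A volume bound limits all schedules. There are $n$-node networks with two repulsive links that attain it up to a factor $1-O(1/n)$, while constant gains fall short by a factor of order $n$.

Our convergence proofs build on the relation between matrix semigroups and invariant cones in exterior powers [11], [12]. In particular, [12] contains a symmetric pair of matrices with no invariant cone in $\mathbb R^4$. The idea that leading growth rates can be averaged in the absence of domination appears in [13]. We prove the version needed here and realize it with two repulsive links.

Section II defines the problem. Section III treats divergence under arbitrary schedules, and Section IV constructs convergent periodic schedules. Section V concludes.

## II. Problem Definition

### A. Node Pair Selection

There are $n\ge3$ nodes with states $x_i(k)\in\mathbb R$. Let $P=[p_{ij}]$ be a symmetric stochastic matrix. Independently at each step, a uniformly chosen node $i$ picks a node $j$ with probability $p_{ij}$.

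A node that picks itself is idle. The diagonal of $P$ is set to zero in [1], but we keep it, as in [2]. Any positive symmetric link weights are therefore admissible after scaling.

### B. Attractive and Repulsive Graphs

The *links* are the pairs $\{i,j\}$, $i\ne j$, with $p_{ij}>0$. They form a connected graph, partitioned into undirected graphs $\mathcal G_{\rm att}$ and $\mathcal G_{\rm rep}$, each with at least one link. When $i$ picks $j\neq i$, only node $i$ updates:
$$
x_i(k+1)=\begin{cases}(1-\alpha_k)x_i(k)+\alpha_kx_j(k),&\{i,j\}\text{ attractive},\\ (1+\beta_k)x_i(k)-\beta_kx_j(k),&\{i,j\}\text{ repulsive}.\end{cases}
$$
We write this as $x(k+1)=W(k)x(k)$.

Let $L_{\rm att}$ and $L_{\rm rep}$ be the sums of $p_{ij}(e_i-e_j)(e_i-e_j)^T$ over the attractive and repulsive links, with traces $\tau_{\rm att}$ and $\tau_{\rm rep}$. Then $L_{\rm att}+L_{\rm rep}\preceq2I$ and
$$
\bar W_k:=\mathbf EW(k)=I-\frac{\alpha_k}{n}L_{\rm att}+\frac{\beta_k}{n}L_{\rm rep}.
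$$
Unless stated otherwise, these symmetric matrices are restricted to $\mathbf 1^\perp$, of dimension $d=n-1$. Let $y(k)$ be the projection of $x(k)$ on $\mathbf 1^\perp$. Then $\mathbf Ey(k+1)=\bar W_k\mathbf Ey(k)$.

### C. Problem of Interest

As in [1], *convergence* in expectation, in mean square or almost surely means that $|\mathbf Ey(k)|$, $\mathbf E|y(k)|^2$ or, almost surely, $|y(k)|$ tends to zero. We require this for all initial values. *Divergence* means that the corresponding quantity is unbounded, for almost all initial values.

**Definition 1.** A *schedule* is a deterministic sequence with $0\le\alpha_k<1$, $\beta_k\ge0$ and $\sum_k\alpha_k=\infty$. Put
$$
a_k=-\log(1-\alpha_k),\quad b_k=\log(1+\beta_k),\quad A_K=\sum_{k<K}a_k,\quad B_K=\sum_{k<K}b_k .
$$
The *load* of the schedule is $\limsup_K B_K/A_K$.

Thus an update is measured by the logarithm of the factor by which it changes the distance between the two nodes. For small gains, the load is approximately the ratio of total repulsive gain to total attractive gain.

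**Definition 2.** Let $\theta_{\rm sch}$ be the supremum of the loads of schedules that give convergence in expectation. Let $\theta_{\rm per}$ be the supremum over periodic schedules, with constant $\alpha_k$ and positive $\beta_k$, that give convergence in all three senses. An empty supremum is zero.

Clearly $\theta_{\rm per}\le\theta_{\rm sch}$. We compare these numbers with
$$
\theta_\star=\max\{\theta\ge0:L_{\rm att}-\theta L_{\rm rep}\succeq0\},\qquad \theta_{\rm vol}=\frac{\tau_{\rm att}}{\tau_{\rm rep}}.
$$
If $\mathcal G_{\rm att}$ is connected, the threshold of [1, Proposition 4] is $\beta_\star=\theta_\star\alpha$. Otherwise $\theta_\star=0$. Small constant gains show that $\theta_\star\le\theta_{\rm sch}$.

## III. Divergence under Arbitrary Schedules

If a sequence of linear maps is unbounded, the vectors with bounded images form a proper subspace. To prove divergence it therefore suffices to show that the transition matrices are unbounded. Divergence in expectation implies divergence in mean square.

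### A. General Conditions

**Proposition 1.** Every schedule with load greater than $\theta_{\rm vol}$ gives divergence in expectation. Hence $\theta_{\rm sch}\le\theta_{\rm vol}$. If also $\sup\alpha_k<1$ and $\sup\beta_k<\infty$, the schedule gives almost sure divergence.

*Proof.* With $u=e_i-e_j$, associate the matrix $I-\frac{\alpha_k}2uu^T$ with an attractive link and $I+\frac{\beta_k}2uu^T$ with a repulsive link. Then $\bar W_k$ is a convex combination of these positive definite matrices, with coefficients $2p_{ij}/n$, and of $I$. Concavity of $\log\det$ gives
$$
\sum_{k<K}\log\det\bar W_k\ \ge\ m_K:=\frac{\tau_{\rm rep}B_K-\tau_{\rm att}A_K}{n}.
$$
For some $c>0$, we have $m_K\ge c(A_K+B_K)\to\infty$ along a subsequence. This proves the first claim.

The map induced by $W(k)$ on $\mathbb R^n/\operatorname{span}\mathbf 1$ has determinant $1-\alpha_k$, $1+\beta_k$ or $1$. The sum of the first $K$ log-determinants has mean $m_K$. Under the additional assumptions its variance is $O(A_K+B_K)$. By Chebyshev's inequality it tends to infinity in probability along the subsequence, so it is almost surely unbounded above. Fubini's theorem gives the second claim. $\square$

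### B. Phase Transition

Choose a unit vector $v\perp\mathbf 1$ with $L_{\rm att}v=\theta_\star L_{\rm rep}v$, and put $r=v^TL_{\rm rep}v/n$. Connectivity gives $r>0$. Since $(1+\theta_\star)r\le1$, concavity of the logarithm gives
$$
\log(v^T\bar W_kv)\ge r(b_k-\theta_\star a_k).\tag{1}
$$
Thus $\prod_{k<K}\|\bar W_k\|$ is unbounded at any load above $\theta_\star$, and the sufficient conditions of [1, Propositions 1 and 2] fail. In two cases, convergence itself fails.

**Proposition 2.** Suppose that either

(i) $L_{\rm att}$ and $L_{\rm rep}$ commute, or

(ii) $\mathcal G_{\rm att}$ is connected and there is exactly one repulsive link.

Then every schedule with load greater than $\theta_\star$ gives divergence in expectation. Hence $\theta_{\rm sch}=\theta_\star$.

*Proof.* In case (i), take $v$ in (1) to be a common eigenvector.

In case (ii), we use a discrete form of the logarithmic argument of [9], [10]. Let $\{i,j\}$ be the repulsive link. The span of the vectors $L_{\rm att}^m(e_i-e_j)$, $m\geq 0$, is invariant under both Laplacians. Apply Gram–Schmidt to these vectors and work in the resulting basis. With suitable signs, $J=L_{\rm att}/n$ is tridiagonal with negative entries next to the diagonal, and $L_{\rm rep}/n=\nu E_{11}$ with $\nu>0$. Here $E_{ij}$ denotes a matrix unit.

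Put $\ell=J_{11}$. Then $\ell+\nu\le1$ and $\theta_\star\nu\le\ell$. Since $J$ is positive definite and irreducible with nonpositive off-diagonal entries, $J^{-1}$ has positive entries. Its normalized first column $v$ satisfies $Jv=\theta_\star\nu E_{11}v$.

For gains $\alpha,\beta$, set
$$
V=I-\alpha J+\beta\nu E_{11},\qquad V^*=I-\alpha J+\alpha\theta_\star\nu E_{11}.
$$
Both matrices are nonnegative with positive diagonal, they differ only in the $(1,1)$ entry, and $V^*v=v$. The matrix $[V^*_{ij}v_j/v_i]$ is stochastic with stationary distribution $(v_i^2)$. For a positive vector $y$, define
$$
F(y)=\sum_iv_i^2\log(y_i/v_i).
$$
Jensen's inequality, with the rows of this stochastic matrix as weights, yields
$$
F(Vy)-F(y)\ge\sum_{V^*_{ij}>0}v_iV^*_{ij}v_j\log\frac{V_{ij}}{V^*_{ij}}
=v_1^2\,w\log\frac{z+\beta\nu}{w},
$$
where $z=1-\alpha\ell$ and $w=z+\alpha\theta_\star\nu$.

We have $\nu\le z\le w$, and $w-\theta_\star\nu\ge1-\ell\ge0$. Using $\log(1+ts)\ge t\log(1+s)$ for $0\le t\le1$ and $s>-1$, we obtain
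$$
\begin{aligned}
w\log\frac{z+\beta\nu}{w}&=w\log\Big(1+\frac{\beta\nu}{z}\Big)+w\log\Big(1-\frac{\alpha\theta_\star\nu}{w}\Big)\\
&\ge\nu\log(1+\beta)+\theta_\star\nu\log(1-\alpha).
\end{aligned}
$$
Starting from $y(0)=v$, it follows that $F(\mathbf Ey(K))\ge v_1^2\nu(B_K-\theta_\star A_K)$. The right side is unbounded above. $\square$

### C. Examples: Threshold Value

Proposition 2 applies to the two examples of [1]. On the complete graph with uniform selection, the Laplacians commute, so the threshold computed there cannot be raised by any schedule.

On the uniform ring with one repulsive link, $L_{\rm rep}=uu^T/2$ and $u^TL_{\rm att}^{-1}u=2(n-1)$. Hence $\theta_{\rm sch}=\theta_\star=1/(n-1)$, although $\theta_{\rm vol}=n-1$.

## IV. Convergence under Periodic Schedules

### A. General Conditions

Let $M(\theta)=\theta L_{\rm rep}-L_{\rm att}$, with eigenvalues $\mu_1(\theta)\ge\dots\ge\mu_d(\theta)$, and put $\sigma_j=\mu_1+\dots+\mu_j$. Constant gains with ratio $\theta$ require $\sigma_1(\theta)<0$. We give a condition under which $\sigma_j(\theta)<0$ suffices.

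A *word* is a product
$$
g=e^{t_mM(\theta_m)}\cdots e^{t_1M(\theta_1)},\qquad t_i\ge0,\quad\theta_i>0 .
$$
Its *duration* is $\sum t_i$ and its *mean ratio* is $\sum t_i\theta_i/\sum t_i$. Let $S$ be the semigroup of words. Let $S_R$ consist of the words whose duration and ratios $\theta_i$ are all at most $R$.

**Definition 3.** The matrix $P$ is *generic* if the numbers $\mu_i(1)-\mu_j(1)$, $i\ne j$, are nonzero and distinct, and $L_{\rm att},L_{\rm rep}$ generate the full matrix algebra on $\mathbf 1^\perp$.

The next two lemmas are proved in the Appendix. We write $\rho$ for the spectral radius.

**Lemma 1.** On every connected graph with links of both types, the generic weights form an open dense set. For generic weights, $L_{\rm att}$ and $L_{\rm rep}$ generate the Lie algebra $\mathfrak{gl}(d,\mathbb R)$.

**Lemma 2.** If a word $g$ has $\rho(g)<1$, then $\theta_{\rm per}$ is at least its mean ratio.

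Let $\Lambda^kg$ be the $k$th exterior power of $g$. Its eigenvalues are the products of $k$ eigenvalues of $g$.

**Definition 4.** An index $k\in\{1,\dots,d-1\}$ is *reversible* if, for some word $g$, the number $\rho(\Lambda^kg)$ is not an eigenvalue of $\Lambda^kg$.

**Lemma 3.** Let $P$ be generic and $k$ reversible. Fix an orthonormal basis of $\mathbf 1^\perp$, and let $\Delta_l$ denote the leading principal minor of order $l$.

(i) Some word $g$ has $\Delta_k(g)<0$.

(ii) Some $S_R$ contains a line segment $g(s)$, $-1\le s\le1$, such that $\Delta_k$ has opposite signs at its ends and no $\Delta_l$ with $l\ne k$ vanishes on it.

*Proof.* Krener's theorem [14] states that, under the Lie algebra rank condition, the set reachable within any positive time has interior points arbitrarily near the starting point. By Lemma 1, $S_1$ therefore has interior points arbitrarily near $I$. Let $\Omega$ be the interior of $S$. Note that $S\Omega\subset\Omega$.

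(i) Suppose $\Delta_k\ge0$ on $S$. Let $\omega$ be the wedge of the first $k$ basis vectors, so that $\Delta_k(g)=\langle\omega,(\Lambda^kg)\omega\rangle$. Let $\mathcal C$ be the closed convex cone generated by the vectors $(\Lambda^kg)\omega$, $g\in S$. It is invariant under $\Lambda^kS$.

A polynomial that vanishes on $\Omega$ vanishes identically. Hence these vectors span $\Lambda^k\mathbb R^d$, and so do the vectors $(\Lambda^kg)^T\omega$. The latter have nonnegative inner products with $\mathcal C$. Thus $\mathcal C$ has nonempty interior and contains no line. A matrix preserving such a cone has its spectral radius as an eigenvalue [15]. This contradicts reversibility.

(ii) Take $g$ from (i), and $h\in\Omega$ so near $I$ that $\Delta_k(h)>0>\Delta_k(gh)$. Shrinking the durations in $g$ gives a path from $gh$ to $h$ in $\Omega$. So $\Delta_k$ has a zero $g_0\in\Omega$.

The zero set of $\Delta_k$ has a polynomial parametrization: write the leading block as a product of a $k\times(k-1)$ and a $(k-1)\times k$ matrix, and leave the other entries free. The product $\prod_{l\ne k}\Delta_l$ does not vanish identically on this set, as the permutation matrix exchanging $k$ and $k+1$ shows. We may therefore assume $\Delta_l(g_0)\ne0$ for all $l\ne k$.

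For small $\eta>0$, the segment $g(s)=g_0+s\eta E_{kk}$ lies in $\Omega$, and these minors stay nonzero. Moreover, $\Delta_k(g(s))=s\eta\Delta_{k-1}(g_0)$, with $\Delta_0=1$.

Finally, given $f\in\Omega$, choose $h$ interior to $S_1$ and so near $I$ that $h^{-1}f\in S$. If $h^{-1}f\in S_R$, then $f$ is interior to $S_{R+1}$. By compactness, a single $S_R$ contains the segment. $\square$

**Proposition 3.** Let $P$ be generic and $2\le j\le d$. Suppose the indices $1,\dots,j-1$ are reversible. Then $\theta_{\rm per}\ge\theta$ for every $\theta>0$ with $\sigma_j(\theta)<0$.

*Proof.* The discriminant of $M(\theta)$ is a polynomial in $\theta$ that is nonzero at $\theta=1$. By continuity of $\sigma_j$, we may thus assume that $M(\theta)$ has simple eigenvalues. Work in its ordered eigenbasis, and take segments $g_1,\dots,g_{j-1}$ from Lemma 3. For $s\in[-1,1]^{j-1}$, define
$$
\Phi_T(s)=\prod_{i=1}^{j-1}\big(g_i(s_i)e^{TM(\theta)}\big),\qquad c_k(s)=\operatorname{tr}\Lambda^k\Phi_T(s).
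$$
Up to sign, the $c_k$ are the coefficients of the characteristic polynomial of $\Phi_T(s)$.

As $T\to\infty$, the matrix $e^{-T\sigma_k}\Lambda^ke^{TM(\theta)}$ tends to the projection on the wedge of the first $k$ basis vectors. Hence, uniformly in $s$,
$$
e^{-(j-1)T\sigma_k}c_k(s)\longrightarrow\prod_{i=1}^{j-1}\Delta_k(g_i(s_i)),\qquad 1\le k\le d.\tag{2}
$$
For $k<j$, the limit has constant and opposite signs on the faces $s_k=1$ and $s_k=-1$. The same is true of $c_k$ for large $T$. By the Poincaré–Miranda theorem [16], continuous functions with this property have a common zero in the cube. So there is an $s$ with $c_1(s)=\dots=c_{j-1}(s)=0$.

Every eigenvalue has modulus at most $2\max_k|c_k|^{1/k}$. Since $\sigma_k/k\le\sigma_j/j$ for $k\ge j$, (2) gives
$$
\rho(\Phi_T(s))=O\big(e^{(j-1)T\sigma_j/j}\big)\longrightarrow0 .
$$
The factors $g_i(s_i)$ lie in a fixed $S_R$, so the mean ratio of $\Phi_T(s)$ tends to $\theta$. Lemma 2 completes the proof. $\square$

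The resulting schedules use the constant gains $(\alpha,\theta\alpha)$ on all but an arbitrarily small fraction of the steps.

### B. One Repulsive Link vs. Two

Call two repulsive links *non-nested* if $\mathcal G_{\rm att}$ has a spanning tree in which neither of the two paths joining their respective ends contains the other.

**Proposition 4.** Fix the graphs $\mathcal G_{\rm att}$ and $\mathcal G_{\rm rep}$, with $\mathcal G_{\rm att}$ connected.

(i) If two repulsive links are non-nested, then $\theta_{\rm per}>\theta_\star$ for a nonempty open set of weights.

(ii) If these two links also have no common node, then $\sup_P\theta_{\rm per}/\theta_\star=\infty$.

(iii) If $\mathcal G_{\rm att}$ is 2-connected, any two repulsive links are non-nested. In this case $\theta_{\rm sch}=\theta_\star$ holds for all $P$ if and only if there is exactly one repulsive link.

The proof rests on a test involving only $2\times2$ matrices.

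**Lemma 4.** Let $\mathcal G_{\rm att}$ be connected, and let $L_{\rm rep}=r_1u_1u_1^T+r_2u_2u_2^T$ come from two links. Put $U=[u_1\ u_2]$ and
$$
K(\lambda)=U^T(\lambda I+L_{\rm att})^{-1}U,\qquad\lambda>-\lambda_{\min}(L_{\rm att}).
$$
Suppose $\operatorname{diag}(1/r_1,1/r_2)$ is a combination, with positive coefficients, of three linearly independent matrices $K(\lambda_1),K(\lambda_2),K(\lambda_3)$. Then some word has a simple negative eigenvalue that exceeds all its other eigenvalues in modulus.

*Proof.* Put $\tilde U=U\operatorname{diag}(\sqrt{r_1},\sqrt{r_2})$ and $K_i=\tilde U^T(\lambda_iI+L_{\rm att})^{-1}\tilde U$. The $K_i$ are linearly independent, and a positive combination of them equals $I$. Their traceless parts are therefore three vectors in a plane whose convex hull has the origin in its interior. The three angles between consecutive vectors lie in $(0,\pi)$ and sum to $2\pi$.

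Let $\kappa_i$ be the larger eigenvalue of $K_i$, with unit eigenvector $\xi_i$. Rotating the traceless part through an angle rotates this eigenvector through half that angle. Hence, for some $\gamma_i\in(0,\pi/2)$ with sum $\pi$,
$$
\langle\xi_1,\xi_2\rangle\langle\xi_2,\xi_3\rangle\langle\xi_3,\xi_1\rangle
=\cos\gamma_1\cos\gamma_2\cos(\pi-\gamma_3)<0.\tag{3}
$$

Set $\theta_i=1/\kappa_i$ and $v_i=(\lambda_iI+L_{\rm att})^{-1}\tilde U\xi_i$. The nonzero eigenvalues of
$$
(\lambda_iI+L_{\rm att})^{-1/2}L_{\rm rep}(\lambda_iI+L_{\rm att})^{-1/2}
$$
are those of $K_i$. It follows that $\lambda_iI-M(\theta_i)\succeq0$, with kernel spanned by $v_i$. For $i\ne j$, the resolvent identity gives
$$
\langle v_i,v_j\rangle=\frac{\kappa_i-\kappa_j}{\lambda_j-\lambda_i}\langle\xi_i,\xi_j\rangle .
$$
The fraction is positive because $K(\lambda)$ is strictly decreasing. So the triple product in (3) remains negative with $v_i$ in place of $\xi_i$.

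After multiplication by a positive scalar, the word $e^{TM(\theta_3)}e^{TM(\theta_2)}e^{TM(\theta_1)}$ tends to $v_3v_3^Tv_2v_2^Tv_1v_1^T$ as $T\to\infty$. This matrix has rank one and negative trace, which proves the lemma. $\square$

*Proof of Proposition 4.* The hypotheses of Proposition 3 and the value $\theta_\star$ are unchanged when all weights are scaled, so we ignore normalization. At first we give weight zero to every link outside the spanning tree and the two chosen repulsive links.

*Step 1: the tree weights.* Each of the two tree paths has a link that the other lacks. Removing these two links splits the tree into clusters $X,Y,Z$, with $Y$ in the middle. The first removed link and the first repulsive link join $X$ to $Y$. The second two join $Z$ to $Y$. Orient $u_1,u_2$ so that their positive entries lie in $Y$.

Give the removed links weights $w_1=1$ and $w_2=\varepsilon\in(0,1)$, and put $D=\operatorname{diag}(1/w_1,1/w_2)$. Declare some clusters *soft*:

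- If the repulsive links are disjoint, all three clusters are soft.
- Otherwise, exactly one cluster with at least two nodes is soft. It exists because a tree with two additional links requires $n\ge4$.

Tree links inside soft clusters get weight $N$, and those inside other clusters get weight $N^3$.

*Step 2: three limits.* Let $\mathcal V\subset\mathbf 1^\perp$ be the plane of vectors that are constant on each cluster. The projections of $u_1,u_2$ on $\mathcal V$ have the positive definite Gram matrix
$$
G=\begin{pmatrix}|X|^{-1}+|Y|^{-1}&|Y|^{-1}\\|Y|^{-1}&|Z|^{-1}+|Y|^{-1}\end{pmatrix}.
$$
The Laplacian of the links inside clusters vanishes on $\mathcal V$, and its least eigenvalue on the orthogonal complement tends to infinity with $N$. Taking Schur complements, for $\lambda$ near zero and for fixed $\theta$, we get
$$
K(\lambda)\to(D^{-1}+\lambda G^{-1})^{-1},\qquad
\sigma_2(\theta)\to\sum_{i=1}^2(\theta r_i-w_i)G_{ii}.\tag{4}
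$$
The second limit is the trace of the compression of $M(\theta)$ to $\mathcal V$.

The adjugate is linear on $2\times2$ matrices. Hence, for a small fixed $\lambda_0>0$, the limits of $K(\pm\lambda_0)$ are positive multiples of $D\pm\eta G$ for some $\eta>0$.

Also $N^2K(N^2)\to H$, where $H$ is the Gram matrix of the projections of $u_1,u_2$ on the vectors that are constant on every non-soft cluster. For disjoint links, $H=2I$. Otherwise the soft cluster contains exactly one of the three end nodes, so $H-G$ has rank one. In either case $H$ is not a multiple of $G$. Thus
$$
C=H-\frac{H_{12}}{G_{12}}G
$$
is a nonzero diagonal matrix. Choose $\varepsilon$ so that $D$ is not proportional to $C$. Then $D+\eta G$, $D-\eta G$ and $H$ are linearly independent.

*Step 3: the repulsive weights.* For small $s>0$, the matrix $D+sC$ is positive definite and is a positive combination of these three matrices. Define $r_1,r_2$ by
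$$
\operatorname{diag}(1/r_1,1/r_2)=D+sC.
$$
Lemma 4 then applies for all large $N$.

Since $D+sC$ is not proportional to $D$, we have $w_1/r_1\ne w_2/r_2$. Testing the quadratic forms on the indicator vectors of $X$ and $Z$ gives
$$
\theta_\star\le\min\Big\{\frac{w_1}{r_1},\frac{w_2}{r_2}\Big\}
<\hat\theta:=\frac{w_1G_{11}+w_2G_{22}}{r_1G_{11}+r_2G_{22}}.\tag{5}
$$
Fix $\theta$ strictly between this minimum and $\hat\theta$. By (4), $\sigma_2(\theta)<0$ for large $N$.

Fix such an $N$. The inequalities $\mu_1(\theta)>0>\sigma_2(\theta)$ and the conclusion of Lemma 4 persist under small changes of the weights. By Lemma 1, they hold on a nonempty open set of positive generic weights on the whole graph. Proposition 3 with $j=2$ gives $\theta_{\rm per}\ge\theta>\theta_\star$. This proves (i).

For disjoint links, $C=H=2I$, so every $s>0$ and every $\varepsilon\in(0,1)$ are allowed. Take $s=1/(2\varepsilon)$. Then $r_1,r_2\le\varepsilon$ and $w_2/r_2=2$, so
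$$
\hat\theta\ge\frac{G_{11}}{\varepsilon(G_{11}+G_{22})}.
$$
For small $\varepsilon$, take $\theta=\hat\theta/2$, and make the final perturbation small enough that $\theta_\star\le3$. Letting $\varepsilon\to0$ proves (ii).

*Step 4: 2-connected graphs.* Let $a$ be an end of the first repulsive link that is not an end of the second. Since $a$ is not a cut node of $\mathcal G_{\rm att}$, some spanning tree has $a$ as a leaf. The corresponding tree paths satisfy $\pi_1\not\subset\pi_2$.

Suppose $\pi_2\subset\pi_1$, and let $c$ be the end of $\pi_2$ nearer to $a$. It is an inner node of $\pi_1$. Since $c$ is not a cut node, an attractive path with no inner node on $\pi_1$ joins the part of $\pi_1$ before $c$ to the part after $c$. Add this path to $\pi_1$ and delete the link preceding $c$.

In the resulting tree, the second repulsive link still has the path $\pi_2$. The path of the first uses the added links and avoids $c$. Neither contains the other, and this tree extends to a spanning tree. Together with (i) and Proposition 2, this proves (iii). $\square$

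### C. Examples: Approaching the Volume Bound

Let $\Gamma$ be the graph on nodes $1,2,3,4$ with attractive links $\{1,2\},\{2,3\},\{3,4\}$ and repulsive links $\{1,3\},\{2,4\}$. It can make almost all indices of an arbitrarily large network reversible.

**Proposition 5.** There are positive symmetric weights $q_{ij}$ on the links of $\Gamma$, with row sums at most $1/2$, and a constant $\delta>0$ with the following property. Put $q_{ij}=0$ for all other pairs. For any $n\ge4$, suppose the network contains $\Gamma$, the matrix $P$ is generic, and
$$
\sum_{j\ne i}|p_{ij}-q_{ij}|\le\delta\quad\text{for every }i.\tag{6}
$$
Then, whatever the positions and types of the other links,
$$
\frac{\tau_{\rm att}-\lambda_{\max}(L_{\rm att})}{\tau_{\rm rep}}
\le\theta_{\rm per}\le\theta_{\rm sch}\le\frac{\tau_{\rm att}}{\tau_{\rm rep}} .
$$
In particular, $\theta_{\rm per}\ge(1-2/\tau_{\rm att})\,\theta_{\rm vol}$.

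*Proof.* First consider $\Gamma$ alone. Its repulsive links are non-nested. The proof of Proposition 4 gives generic weights $q_{ij}$ for which index $1$ is reversible, and a ratio $\theta$ with $\mu_1(\theta)>0>\mu_2(\theta)$. Scale the weights as required.

By Lemma 3(i), some word $h$ has $\Delta_1(h)<0$ in the eigenbasis of $M(\theta)$. As $T\to\infty$, the word $g=he^{TM(\theta)}$ has a simple dominant eigenvalue $\zeta\sim\Delta_1(h)e^{T\mu_1}$. Since $\|\Lambda^2g\|=O(e^{T(\mu_1+\mu_2)})$, its other two eigenvalues tend to zero. Fix $T$ so that $\zeta<-2$ and these two eigenvalues have modulus less than $1/4$.

Now evaluate the same word using $n\times n$ Laplacians on all of $\mathbb R^n$. For the weights $q_{ij}$, the result is the orthogonal direct sum $g\oplus I_{n-3}$. Its resolvent is bounded, uniformly in $n$, outside the discs
$$
|z-\zeta|<\tfrac14,\qquad|z-1|<\tfrac14,\qquad|z|<\tfrac12 .
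$$
Under (6), each Laplacian changes by at most $2\delta$ in norm. The word therefore changes by $O(\delta)$, uniformly in $n$.

For a sufficiently small $\delta$ independent of $n$, the perturbed word consequently has $1$, $n-3$ and $2$ eigenvalues in these discs. Restriction to $\mathbf 1^\perp$ removes one eigenvalue equal to $1$. The counts become $1$, $d-3$ and $2$.

Since $P$ is generic, this word is a limit of interior points of $S$. We may thus replace it by a nearby word with the same counts whose eigenvalues are simple and have distinct moduli, except for conjugate pairs.

Let $k\le d-2$. An eigenvalue of maximal modulus of its $k$th exterior power is the product of the negative eigenvalue in the first disc and $k-1$ eigenvalues in the second. The latter consist of positive numbers, complete conjugate pairs, and at most one unpaired nonreal number. The product is therefore negative or nonreal, and $k$ is reversible.

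Proposition 3 now applies with $j=d-1$. Since $\mu_d(\theta)\ge-\lambda_{\max}(L_{\rm att})$,
$$
\sigma_{d-1}(\theta)\le\theta\tau_{\rm rep}-\tau_{\rm att}+\lambda_{\max}(L_{\rm att}).
$$
This gives the lower bound. The upper bound is Proposition 1, and $\lambda_{\max}(L_{\rm att})\le2$. $\square$

To apply Proposition 5, take any connected network on $n-4$ nodes and multiply its link weights by $\delta/2$. Join it to $\Gamma$ by one sufficiently weak link. An arbitrarily small perturbation makes the weights generic. We may assume $\delta<q_{13}/2$.

*Example 1.* Start from a purely attractive network with no idling, and use an attractive joining link. There are exactly two repulsive links, with $\tau_{\rm att}=\Theta(n)$ and $\tau_{\rm rep}=\Theta(1)$. Testing on $e_1$ gives $\theta_\star\le2/q_{13}$. Hence
$$
\theta_\star=O(1),\qquad\theta_{\rm per}=\big(1-O(1/n)\big)\theta_{\rm vol}=\Theta(n).
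$$

*Example 2.* Use a repulsive joining link instead. Then $\mathcal G_{\rm att}$ is disconnected, so every constant pair of gains with $\beta>0$ gives divergence in expectation. Yet $\theta_{\rm per}=\Theta(n)$ still holds. A periodic schedule gives convergence in all three senses, although each pair of gains that it uses would give divergence in expectation if held fixed.

## V. Conclusions

For symmetric selection probabilities, with idling allowed, the scheduled threshold lies between the constant-gain threshold of [1] and the volume bound. The lower end is exact for a connected attractive graph with one repulsive link. The upper end is asymptotically attained with two. Among networks with a 2-connected attractive graph, a single repulsive link is the only case in which constant gains are optimal for all weights.

Our schedules use small gains and long periods, and we have not estimated either. It also remains open whether constant gains are optimal when the attractive graph is connected and there are several repulsive links, no two of them non-nested.

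## Appendix

*Proof of Lemma 1.* Each condition in Definition 3 fails on an algebraic set of weights. For the first, use a symmetric polynomial in the eigenvalues of $M(1)$. The second is a rank condition on the products of at most $d^2$ Laplacians. It suffices to satisfy each condition at one weight vector, and zero weights are permitted.

Choose an attractive link and a repulsive link with a common node. Extend them to a spanning tree by adding one leaf at a time. Give the $m$th link weight $t^{-m}$, give all other links weight zero, and let $t\to\infty$.

The incidence vectors of the tree form a basis of $\mathbf 1^\perp$. So $M(1)$ is congruent, by a fixed invertible matrix, to $\operatorname{diag}(\pm t^{-m})$. By Ostrowski's theorem [17, Theorem 4.5.9], such a congruence multiplies the ordered eigenvalues by factors in a fixed compact subinterval of $(0,\infty)$. The eigenvalues thus have magnitudes $\Theta(t^{-m})$, and their differences are nonzero and distinct for large $t$.

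The nonzero eigenvalues of each Laplacian are likewise simple for large $t$. Their eigenlines converge to the lines obtained by applying Gram–Schmidt to the incidence vectors of links of that type, in order. Let $f_m$ be the resulting vector for the $m$th link.

For $m\ge2$, suppose this link attaches the new node $j$ to node $i$. Then $f_m$ is proportional to $e_j-\mathbf 1_{\mathcal N}/|\mathcal N|$, where $\mathcal N$ is the component of $i$ formed by earlier links of the same type. The earlier tree contains a link of the other type, so $f_m$ is not constant on its nodes. As $f_1,\dots,f_{m-1}$ span the zero-sum vectors on those nodes, $f_m$ is not orthogonal to all of them.

The non-orthogonality graph of the basis $(f_m)$ is therefore connected. Products of the matrices $f_mf_m^T$ give nonzero multiples of every $f_if_j^T$, and so span all matrices. This persists for the eigenprojections at large $t$, which are polynomials in the Laplacians. The first claim follows.

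For the second claim we use a standard argument, as in [18]. In the eigenbasis of $M(1)$, the map $X\mapsto[M(1),X]$ has distinct nonzero eigenvalues on the $E_{ij}$, $i\neq j$. The Lie algebra thus contains $E_{ij}$ and $E_{ji}$ whenever $(L_{\rm rep})_{ij}\ne0$. These pairs form a connected graph, since the Laplacians have no nontrivial common invariant subspace. Their brackets generate $\mathfrak{sl}(d,\mathbb R)$, and $\tau_{\rm rep}>0$ gives $\mathfrak{gl}(d,\mathbb R)$. $\square$

*Proof of Lemma 2.* Let $g$ have durations $t_i$ and ratios $\theta_i$. Take $\alpha_k\equiv\alpha$. For $i=1,\dots,m$ in turn, use $\beta_k=\alpha\theta_i$ for $\lfloor nt_i/\alpha\rfloor$ steps, and repeat periodically. As $\alpha\to0$, the load tends to the mean ratio of $g$.

During phase $i$, one step multiplies $\mathbf E[y\otimes y]$ by
$$
I+\frac\alpha n\big(M(\theta_i)\otimes I+I\otimes M(\theta_i)\big)+O(\alpha^2).
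$$
The product over one period therefore tends to $g\otimes g$, whose spectral radius is less than one. For small $\alpha$, it follows that $\mathbf E|y(k)|^2$ decays exponentially. This gives convergence in mean square and in expectation. It also gives $\mathbf E\sum_k|y(k)|^2<\infty$, and hence almost sure convergence. $\square$

## References

[1] G. Shi, A. Proutiere, M. Johansson, and K. H. Johansson, "Randomized consensus with attractive and repulsive links," arXiv:1309.2574, 2013.

[2] G. Shi, A. Proutiere, M. Johansson, J. S. Baras, and K. H. Johansson, "The evolution of beliefs over signed social networks," *Operations Research*, vol. 64, 2016.

[3] G. Shi, C. Altafini, and J. S. Baras, "Dynamics over signed networks," *SIAM Review*, vol. 61, 2019.

[4] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] D. Zelazo and M. Bürger, "On the definiteness of the weighted Laplacian and its connection to effective resistance," *Proc. IEEE CDC*, 2014.

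[6] G. Shi, M. Johansson, and K. H. Johansson, "How agreement and disagreement evolve over random dynamic networks," arXiv:1208.3398, 2012.

[7] S. M. Meerkov, "Principle of vibrational control: theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[8] L. Arnold, H. Crauel, and V. Wihstutz, "Stabilization of linear systems by noise," *SIAM J. Control Optim.*, vol. 21, 1983.

[9] V. Hutson, W. Shen, and G. T. Vickers, "Estimates for the principal spectrum point for certain time-dependent parabolic operators," *Proc. Amer. Math. Soc.*, vol. 129, 2001.

[10] M. D. Donsker and S. R. S. Varadhan, "On a variational formula for the principal eigenvalue for operators with maximum principle," *Proc. Natl. Acad. Sci. USA*, vol. 72, 1975.

[11] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[12] E. V. Castelani, J. A. N. Cossich, A. J. Santana, and E. C. Viscovini, "Invariant cones for semigroups and controllability of bilinear control systems," arXiv:2107.11475, 2021.

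[13] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[14] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, 1974.

[15] G. Birkhoff, "Linear transformations with invariant cones," *Amer. Math. Monthly*, vol. 74, 1967.

[16] W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly*, vol. 104, 1997.

[17] R. A. Horn and C. R. Johnson, *Matrix Analysis*. Cambridge University Press, 1985.

[18] V. Jurdjevic and I. Kupka, "Control systems on semi-simple Lie groups and their homogeneous spaces," *Ann. Inst. Fourier*, vol. 31, no. 4, 1981.
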